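\documentclass[10pt]{article}
\usepackage{mathtools}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}


\begin{document}
\title{Overshoot and sharp tracking rates of space-time finite element controls for the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the heat equation responds to the control that a simultaneous space-time
finite element method of degree $k$ computes for an $L_2$-regularized tracking problem.
The meshes are simplicial and quasi-uniform, the targets have compact support in the
space-time cylinder, and the regularization parameter $\varrho\ge h^4$ is small.
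Let the target be the indicator function of a Lipschitz domain with a flat face at a fixed
time, and let the mesh have no walls of nearly horizontal facets. Then the discrete state is
within $O(\varrho^{1/8})$ of the target, but the state that the control really produces has a
distance of exact order $\varrho^{1/8}+(h^{12k}/\varrho^{4k+1})^{1/(8k+8)}$.
This is $h^{-1/2}$ for $\varrho=h^4$, and at best $h^{3k/(10k+4)}$.
For $k\ge2$ and $\varrho=h^4$, exactly one order is lost on every quasi-uniform simplicial mesh,
in the worst case over targets of smoothness $s\in(0,1]$.
Two postprocessings restore the optimal order.\\[1em]
Keywords: Parabolic optimal control; $L_2$-regularization; Space-time finite elements; Locking; Lower bounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $\Omega\subset\R^d$, $d=1,2,3$, be a bounded Lipschitz polytope, and let
$Q=\Omega\times(0,T)$ have lateral boundary $\Sigma$, bottom $\Sigma_0$ and top $\Sigma_T$.
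We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L_2$ norm and inner product.
Given a target $y_d$ and a parameter $\varrho>0$, we minimize
\begin{equation}
\label{eq:J}
J(y,u)=\frac12\|y-y_d\|^2+\frac{\varrho}{2}\|u\|^2
\end{equation}
over all controls $u\in L_2(Q)$ and states $y=Su$ defined by
\begin{equation}
\label{eq:state}
By:=\partial_ty-\Delta_xy=u\ \mbox{ in }Q,\qquad y=0\ \mbox{ on }\Sigma\cup\Sigma_0 .
\end{equation}
There is a unique optimal pair $(y,u)$; see \cite{Lions,Troeltzsch}. The true cost
$j(\tilde u)=J(S\tilde u,\tilde u)$ of any other control satisfies
\begin{equation}
\label{eq:gap}
j(\tilde u)-j(u)=\frac12\|S\tilde u-y\|^2+\frac{\varrho}{2}\|\tilde u-u\|^2 .
\end{equation}

Langer, Steinbach, Tr\"oltzsch and Yang \cite{LSTY} discretized the optimality system by
continuous elements on unstructured simplicial meshes of $Q$. Langer and Schafelner \cite{LS}
added a time-upwind stabilization and proved energy error estimates for every degree $k$.
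Both analyses keep $\varrho$ fixed, and both papers also compute with $\varrho=10^{-6}$ and the
indicator function of a space-time ball as target. Later work asked how $\varrho$ and the mesh
size $h$ should be related. For elliptic \cite{LLSYell} and hyperbolic \cite{LLSYhyp} problems
with $L_2$-regularization, the answer is $\varrho=h^4$, the criterion being the distance of the
\emph{discrete} state $y_h$ from the target.

The controlled system, however, responds to the computed control $u_h$ with $Su_h$ and not with
$y_h$. The closest result on this response that we know is \cite[Section~2.3]{LLSYstate}.
There, the exact state of a recovered control is estimated in an abstract setting, under a
discrete inf-sup condition and an approximation property of the adjoint problem, with the
Poisson equation as the main example. For terminal control of the heat equation by time
stepping, the experiments in \cite[Section~8.4]{LuWang} show that a smaller penalty can improve
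the discrete state much more than the true one.

In this paper, we estimate $Su_h$ from above and from below for the schemes of \cite{LS,LSTY}.
We assume that the mesh is quasi-uniform, that $y_d$ has compact support in $Q$, and that
$h^4\le\varrho\le\varrho_0$ with a small $\varrho_0$. The results are as follows.
\begin{itemize}
\item Suppose that the mesh has no walls of nearly horizontal facets, in the sense of
condition (W) of Section~\ref{sec:jump}. Let $y_d$ be the indicator function of a Lipschitz
domain with a flat face at a fixed time, for instance a box. Then
$\|y_h-y_d\|\lesssim\varrho^{1/8}$, whereas
\[
\|Su_h-y_d\|\simeq\varrho^{1/8}+\bigl(h^{12k}/\varrho^{4k+1}\bigr)^{1/(8k+8)} .
\]
Moreover, $j(u_h)/j(u)\to1$ as $\varrho\to0$ if and only if $h=o(\varrho^{(5k+2)/(12k)})$
(Theorem~\ref{th:flat}).
\item On the same meshes, for the ball target and $\varrho=h^4$, the true state reaches values
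of order at least $1/h$, and $\|Su_h-y_d\|\gtrsim h^{(d-2)/4}$. In the dimension $d=2$ of the
benchmark, it does not converge to the target (Theorem~\ref{th:pole}).
\item For $k\ge2$ and $\varrho=h^4$, the failure occurs on all quasi-uniform simplicial meshes,
including structured ones. Over targets of smoothness $s\in(0,1]$, the worst true tracking
error has exact order $h^{s-1}$, while the discrete one is $O(h^s)$ (Theorem~\ref{th:all}).
\item A feedback correction, or a local smoothing of $y_h$, removes the defect. For indicator
functions of Lipschitz domains, the resulting controls are optimal up to a constant factor, and
asymptotically optimal as $\varrho\to0$ if $h=o(\varrho^{1/4})$ (Theorem~\ref{th:repair}).
\end{itemize}

The mechanism is the following. On a mesh without horizontal walls, a finite element function
cannot follow a jump in time without acquiring a spatial gradient. The discrete control pays
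for the resulting diffusion. The heat equation has no such loss, and therefore overshoots.

The first fact is a form of the locking known from anisotropic diffusion \cite{BabuskaSuri}.
Other difficulties of meshes without time slabs are described in \cite{StevensonStorn,GSS}.
The divergence of discrete controls, and its cure by filtering, are familiar from the exact
controllability of waves \cite{Zuazua}. Our proofs use the coercivity found in \cite{LS}, the
exchange of state and adjoint in the test function as in \cite{Zulehner,LLSYell}, and
exponential weights in the manner of Combes and Thomas \cite{CombesThomas}.

\section{Space-Time Finite Element Discretization}
\label{sec:fem}
Let $\mathcal{T}_h$ be a conforming simplicial mesh of $Q$ in which every element has diameter
at most $c_1h$ and contains a ball of radius $h/c_1$. Let $V_h$ be the space of continuous
piecewise polynomials of degree $k\ge1$. Its subspaces $Y_{0h}$ and $P_{Th}$ consist of the
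functions vanishing on $\Sigma\cup\Sigma_0$ and on $\Sigma\cup\Sigma_T$, respectively, and
$X_h=Y_{0h}\times P_{Th}$. We write $z=(x,t)$, $\nabla$ for the full space-time gradient, and
$\|\cdot\|_D$ for the norm of $L_2(D)$.

We fix a compact set $Q_0\subset Q$ with nonempty interior, and put
$R_0=\dist(Q_0,\partial Q)/5$ and $Q_i=\{z:\dist(z,Q_0)\le iR_0\}$.
All targets are supported in $Q_0$ and extended by zero. Their smoothness is measured by
\[
\|f\|_{(s)}=\|f\|+\sup_{0\ne a\in\R^{d+1}}|a|^{-s}\|f(\cdot+a)-f\|_{\R^{d+1}},\qquad 0<s\le1 .
\]
This norm is finite on $H^s(\R^{d+1})$ and, with $s=1/2$, for indicator functions of bounded
Lipschitz domains. Two lengths govern the analysis,
\begin{equation}
\label{eq:scales}
\eps=\varrho^{1/4}\qquad\mbox{and}\qquad\delta=(h^k\eps)^{1/(k+1)} .
\end{equation}
We always assume $h^4\le\varrho\le\varrho_0$, so that $h\le\delta\le\eps$.
The small number $\varrho_0$, the constants $c,C>0$, and the constants in $\lesssim$ and $\simeq$
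depend only on fixed data such as $Q,Q_0,k,s,c_1$. They do not depend on $h$, $\varrho$ or the
particular mesh. Negative powers of $\eps$ are absorbed into $e^{-c/\eps}$ by decreasing $c$.

With $B^*=-\partial_t-\Delta_x$ and $w=\eps^2u$, the optimality system for $U=(y,w)$ is
\[
\cL U:=(\eps^2By-w,\ \eps^2B^*w+y)=(0,y_d),
\]
where $w=0$ on $\Sigma\cup\Sigma_T$. The adjoint state is $p=-\eps^2w$.
Let $0\le\lambda\le c_{inv}^{-2}h^2$, where $c_{inv}>0$ is a fixed constant with
$\|\Delta_xv\|_K\le c_{inv}h^{-1}\|\nabla_xv\|_K$ for $v\in V_h$.
For $V=(v,q)$, set $V^\lambda=(v+\lambda\partial_tv,\,q-\lambda\partial_tq)$, and define
$A=\sum_KA_K$ by
\begin{align*}
A_K(U,V)=\int_K\Bigl[\,&\eps^2\bigl(\partial_ty\,v+\nabla_xy\cdot\nabla_xv+\lambda\,By\,\partial_tv\bigr)
-w(v+\lambda\partial_tv)\\
+\,&\eps^2\bigl(-\partial_tw\,q+\nabla_xw\cdot\nabla_xq-\lambda\,B^*w\,\partial_tq\bigr)
+y(q-\lambda\partial_tq)\Bigr]\,\mathrm{d}z .
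\end{align*}
In these variables, the scheme of \cite{LS} determines $U_h=(y_h,w_h)\in X_h$ from
\begin{equation}
\label{eq:scheme}
A(U_h,V)=(y_d,q-\lambda\partial_tq)\qquad\forall\,V=(v,q)\in X_h ,
\end{equation}
and the computed control is $u_h=\eps^{-2}w_h$. The case $\lambda=0$ is the scheme of \cite{LSTY}.
Consistency means that $A(G,V)=(\cL G,V^\lambda)$ for $G\in C_c^\infty(Q)^2$.
As observed in \cite{LS},
\begin{equation}
\label{eq:coercive}
A(V,V)\ge\tfrac12\eps^2\|\nabla_xV\|^2\qquad\forall\,V\in X_h .
\end{equation}
Indeed, the coupling terms add up to $-\lambda\int_Q\partial_t(vq)=0$, the terms
$(\partial_tv,v)$ and $-(\partial_tq,q)$ are nonnegative, and the terms with $\Delta_x$ are
absorbed by Young's inequality. Hence \eqref{eq:scheme} is uniquely solvable.

We collect some local estimates. Put $|V|_\eps=(|V|^2+\eps^2|\nabla_xV|^2)^{1/2}$ and
$N_D(V)=\|\,|V|_\eps\|_D$. For $V\in V_h^2$, inverse inequalities give
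\begin{align}
|A_K(W,V)|&\lesssim\bigl(\|W\|_K+\eps\|\nabla W\|_K+\eps h\|\Delta_xW\|_K\bigr)N_K(V),
&&W\in H^2(K)^2,\label{eq:b1}\\
|A_K(W,V)|&\lesssim(\eps/h)\min\{\|W\|_KN_K(V),\,N_K(W)\|V\|_K\},&&W\in V_h^2.\label{eq:b2}
\end{align}
Let $I_h$ be the Lagrange interpolation operator, $a$ a continuous function, and $a_K$ one of its
values on $K$. Since $I_h(aV)-a_KV=I_h((a-a_K)V)$ on $K$, we have
\begin{equation}
\label{eq:mult}
\begin{gathered}
\|I_h(aV)-a_KV\|_K+\|I_h(aV)-aV\|_K\lesssim\osc_Ka\,\|V\|_K,\\
N_K(I_h(aV))\lesssim\bigl(\max\nolimits_K|a|+(\eps/h)\osc_Ka\bigr)N_K(V).
\end{gathered}
\end{equation}
Together with \eqref{eq:b2}, this yields, for $W,V\in V_h^2$, the commutator estimate
\begin{equation}
\label{eq:comm}
|A_K(I_h(aW),V)-A_K(W,I_h(aV))|\lesssim(\eps/h)\osc_Ka\;N_K(W)N_K(V).
\end{equation}
Finally, let $\Pi$ be the Scott--Zhang operator \cite{ScottZhang}, which satisfies
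$\|\nabla^i(g-\Pi g)\|_K\lesssim h^{l-i}\|\nabla^lg\|_{K^+}$ for $0\le i\le l$ and
$1\le l\le k+1$, where $K^+$ is the patch of $K$. As $\eps h^k=\delta^{k+1}$, \eqref{eq:b1} gives
\begin{equation}
\label{eq:interp}
\begin{gathered}
N_K(G-\Pi G)\lesssim\delta^{k+1}\|\nabla^{k+1}G\|_{K^+},\\
|A_K(G-\Pi G,V)|\lesssim\delta^{k+1}\|\nabla^{k+1}G\|_{K^+}N_K(V).
\end{gathered}
\end{equation}

\section{Discretization Error Estimates}
\label{sec:upper}

\subsection{Weighted Stability}
Fix $\chi=\chi(t)\in C_c^\infty(0,T)$ with $0\le\chi\le1$ and $\chi=1$ on $Q_4$, and set
$\|V\|_\chi^2=\|\chi V\|^2+\eps^2\|\nabla_xV\|^2$. We first show that
\begin{equation}
\label{eq:infsup}
\|W\|_\chi\lesssim\sup_{0\ne V\in X_h}\frac{A(W,V)}{\|V\|_\chi}\qquad\forall\,W\in X_h .
\end{equation}
For $W=(W_1,W_2)$, put $W^\perp=(-W_2,W_1)$ and $V=I_h(\chi^2W^\perp)\in X_h$.
The Friedrichs inequality gives $\|W\|\lesssim\|\nabla_xW\|$.
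Since $\osc_K\chi^2\lesssim h\min_K\chi+h^2$, we get from \eqref{eq:mult}
\[
\|V-\chi^2W^\perp\|\lesssim h\|\chi W\|+h^2\|W\|,\qquad
\|\nabla_xV\|\lesssim\|\nabla_xW\|,\qquad \|V\|\lesssim\|W\|_\chi .
\]
Hence the terms of $A(W,V)$ without the factor $\eps^2$ equal
$\|\chi W\|^2+O(h\|W\|\,\|W\|_\chi)$, and $h\|W\|\lesssim\eps\|\nabla_xW\|$.
The two terms with $\eps^2$ and a single time derivative equal
\[
-\eps^2\int_Q\chi^2\,\partial_t(W_1W_2)\,\mathrm{d}z
+O\bigl(\eps^2h^{-1}\|W\|\,\|V-\chi^2W^\perp\|\bigr)=O(\eps^2\|W\|^2).
\]
The remaining terms are $O(\eps^2\|\nabla_xW\|^2)$ by inverse inequalities. Thus
$A(W,V)\ge\frac12\|\chi W\|^2-C\eps^2\|\nabla_xW\|^2$. Adding a large multiple of $W$ to $V$ and
using \eqref{eq:coercive}, we obtain \eqref{eq:infsup}.

Let $G\in C_c^\infty(Q)^2$ be supported in $Q_3$. By consistency, $W=U_h-\Pi G\in X_h$ satisfies
\begin{equation}
\label{eq:error}
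A(W,V)=\bigl((0,y_d)-\cL G,V^\lambda\bigr)+A(G-\Pi G,V)\qquad\forall\,V\in X_h .
\end{equation}
We call a weight $\omega>0$ \emph{admissible} if it is constant outside $Q_3$ and $\log\omega$
has Lipschitz constant at most $\gamma/\eps$. For a sufficiently small fixed $\gamma\in(0,1)$ and
all admissible weights,
\begin{equation}
\label{eq:weighted}
\|\omega|W|_\eps\|_{Q_4}+\eps\|\omega|W|_\eps\|
\lesssim\|\omega((0,y_d)-\cL G)\|+\delta^{k+1}\|\omega\nabla^{k+1}G\| ,
\end{equation}
and the same holds with $U_h-G$ in place of $W$.
Indeed, let $W^\omega=I_h(\omega W)$. Then $W=I_h(\omega^{-1}W^\omega)$, so that
$N_K(W^\omega)\simeq\|\omega|W|_\eps\|_K$ by \eqref{eq:mult}.
Denote the right-hand side of \eqref{eq:weighted} by $\mathcal{E}$.
Only elements in $Q_4$ contribute to the right-hand side of \eqref{eq:error} and to the
commutator with $\omega$. Therefore \eqref{eq:mult}--\eqref{eq:interp} give
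\[
|A(W^\omega,V)|\le|A(W,I_h(\omega V))|+C\gamma\|W^\omega\|_\chi\|V\|_\chi
\lesssim(\mathcal{E}+\gamma\|W^\omega\|_\chi)\|V\|_\chi .
\]
For small $\gamma$, \eqref{eq:infsup} yields $\|W^\omega\|_\chi\lesssim\mathcal{E}$.
This bounds the first term in \eqref{eq:weighted} directly, and the second one by the Friedrichs
inequality. The claim for $U_h-G$ follows from \eqref{eq:interp}.

\subsection{The Discrete State and Control}
Let $\|y_d\|_{(s)}\le1$, and let $M_\sigma$ be a standard mollifier of radius $\sigma$ on $\R^{d+1}$.
We use that $\|f-M_\sigma f\|\lesssim\sigma^s\|f\|_{(s)}$ and
$\|\nabla^lM_\sigma f\|\lesssim\sigma^{s-l}\|f\|_{(s)}$ for $l\ge1$.

Let $U^\infty=(y^\infty,w^\infty)$ solve $\cL U^\infty=(0,y_d)$ on $\R^{d+1}$.
Its Fourier transform is
\begin{equation}
\label{eq:fourier}
\widehat{U^\infty}=\frac{(1,b)}{1+|b|^2}\,\widehat{y_d},\qquad b=\eps^2(i\tau+|\xi|^2).
\end{equation}
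The multiplier is bounded and differs from $(1,0)$ by $O(\min\{1,\eps|(\xi,\tau)|\})$.
Splitting $y_d$ into $M_\eps y_d$ and a remainder, we get
\begin{equation}
\label{eq:reg}
\|U^\infty\|_{(s)}\lesssim1,\qquad\|U^\infty-(y_d,0)\|\lesssim\eps^s .
\end{equation}
Take $\omega_0=\exp(\gamma\min\{\dist(\cdot,Q_0),R_0\}/\eps)$, and test the equation with
$\omega_0^2(U^\infty+U^{\infty\perp})$. The time derivatives combine to
$\eps^2\omega_0^2\,\partial_t[\frac12(y^\infty)^2-y^\infty w^\infty-\frac12(w^\infty)^2]$.
Integration by parts gives
$(1-C\gamma)\|\omega_0|U^\infty|_\eps\|^2\lesssim\|y_d\|\,\|\omega_0U^\infty\|$.
We may assume $C\gamma\le1/2$. Using also \eqref{eq:weighted} with $G=0$ and $\omega=\omega_0$, we find
\begin{equation}
\label{eq:decay}
N_{\R^{d+1}\setminus Q_1}(U^\infty)+N_{Q\setminus Q_1}(U_h)\lesssim e^{-c/\eps}.
\end{equation}

Fix a smooth cutoff $\zeta$ with support in $Q_3$ and $\zeta=1$ on $Q_2$.
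By \eqref{eq:decay}, $\|\cL(\zeta U^\infty)-(0,y_d)\|\lesssim e^{-c/\eps}$.
If the components of $W$ lie in the ranges of $S$ and $S^*$, respectively, then
$(\cL W,W^\perp)=\|W\|^2$. Applied to $W=U-\zeta U^\infty$, this shows that
\begin{equation}
\label{eq:UUinf}
\|U-U^\infty\|\lesssim e^{-c/\eps}.
\end{equation}
Now choose $G=(\tilde y,\tilde w)=\zeta M_\delta U^\infty$, and put $\beta=\delta^s+e^{-c/\eps}$.
From \eqref{eq:reg} and \eqref{eq:decay},
\begin{equation}
\label{eq:G}
\begin{gathered}
\cL G=(f_1,\,M_\delta y_d+f_2),\qquad\|f_1\|+\|f_2\|\lesssim e^{-c/\eps},\\
\|G-U^\infty\|\lesssim\beta,\qquad\delta^{k+1}\|\nabla^{k+1}G\|\lesssim\delta^s .
\end{gathered}
\end{equation}
We apply \eqref{eq:weighted} with $\omega=1$ on $Q_4$, and \eqref{eq:decay} outside $Q_4$.
With inverse inequalities for $U_h-\Pi G$ and interpolation estimates for $G-\Pi G$, the
difference $(e_y,e_w)=U_h-G$ satisfies
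\begin{equation}
\label{eq:e}
\|e_y\|+\|e_w\|+\eps\|\nabla_xe_y\|+h\|\partial_te_y\|+\eps h\|\Delta_xe_y\|\lesssim\beta .
\end{equation}
Here and below, second derivatives of $e_y$ are taken elementwise.

\subsection{The True State}
By \eqref{eq:G}, we have $Su_h-\tilde y=\eps^{-2}S(e_w-f_1)$. We claim that
\begin{equation}
\label{eq:dual}
\|Se_w\|\lesssim(\delta+\eps^2)\beta+e^{-c/\eps}.
\end{equation}
Indeed, let $\|g\|=1$ and $\phi=\zeta S^*g$. Maximal regularity of the heat equation gives
$\|\phi\|_{H^1(Q)}+\|B^*\phi\|\lesssim1$. Put $\phi_\delta=M_\delta\phi$ and
$v=\Pi\phi_\delta\in Y_{0h}$. Then
\begin{gather*}
\|\phi-\phi_\delta\|\lesssim\delta,\qquad\|B^*\phi_\delta\|+\|\nabla v\|\lesssim1,\\
\|v-\phi_\delta\|\lesssim h,\qquad\|\nabla(v-\phi_\delta)\|\lesssim(h/\delta)^k=\delta/\eps .
\end{gather*}
Since $e_w$ is exponentially small outside $Q_2$, it follows that
\[
(Se_w,g)=(e_w,v+\lambda\partial_tv)+O(\delta\beta+e^{-c/\eps}).
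\]
The scheme and consistency give $A(U_h-G,(v,0))=-(f_1,v+\lambda\partial_tv)$.
Up to $O(e^{-c/\eps})$, the product $(e_w,v+\lambda\partial_tv)$ is therefore $\eps^2$ times
\[
(e_y,B^*\phi_\delta)+(\partial_te_y,v-\phi_\delta)+(\nabla_xe_y,\nabla_x(v-\phi_\delta))
+\lambda(Be_y,\partial_tv).
\]
By \eqref{eq:e}, the third term is $O(\beta\delta/\eps^2)$ and the others are $O(\beta)$.
This proves \eqref{eq:dual}. Collecting \eqref{eq:reg} and \eqref{eq:UUinf}--\eqref{eq:dual},
we arrive at the upper bounds.

\begin{theorem}
\label{th:upper}
Let the mesh be quasi-uniform, $h^4\le\varrho\le\varrho_0$ and $0<s\le1$. Let $y_d$ be supported
in $Q_0$ with $\|y_d\|_{(s)}\le1$. Then, with $\eps$ and $\delta$ from \eqref{eq:scales},
\begin{align}
\|y-y_d\|+\eps^2\|u\|+\|y_h-y_d\|+\eps^2\|u_h\|&\lesssim\eps^s,\label{eq:up1}\\
\|y_h-y\|+\eps^2\|u_h-u\|&\lesssim\delta^s+e^{-c/\eps},\label{eq:up2}\\
\|Su_h-y\|&\lesssim(1+\delta/\eps^2)\,\delta^s+e^{-c/\eps}.\label{eq:up3}
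\end{align}
\end{theorem}

For $\varrho=h^4$, the discrete state thus approaches the target with order $h^s$, as in the
elliptic case \cite{LLSYell}. The factor $\delta/\eps^2$ in \eqref{eq:up3} is then $1/h$.
We show next that this factor is really present.

\section{Lower Bounds}
\label{sec:lower}

\subsection{Discontinuous Targets}
\label{sec:jump}
In this subsection, we assume that the mesh has no horizontal walls.
\begin{itemize}
\item[(W)] Any two elements in $Q_1$ with a common facet are joined by a chain of at most $n_W$
elements in which consecutive members share a facet whose unit normal $(n_x,n_t)$ satisfies
$|n_x|\ge c_W$. The constants $n_W$ and $c_W>0$ are fixed.
\end{itemize}
Horizontal facets are allowed as long as one can walk around them. For an example, cut the
prisms of a quasi-uniform tensor-product mesh into simplices without adding vertices, and move
the vertices by $(x,t)\mapsto(x,t+\alpha\chi(t)x_1)$. The result satisfies (W) for every
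sufficiently small fixed $\alpha\ne0$.

Let $D_\sigma v(x,t)=v(x,t+\sigma)-v(x,t)$. Condition (W) implies the locking inequality
\begin{equation}
\label{eq:lock}
\|D_\sigma^{k+1}v\|_{Z}\lesssim(\sigma/\delta)^{k+1}\,\eps\|\nabla_xv\|_{Z^+}
\qquad\forall\,v\in V_h,\ \sigma\ge h,
\end{equation}
for every measurable set $Z$ whose $C\sigma$-neighborhood $Z^+$ lies in $Q_1$.
Indeed, fix an element $K_0$, and let $\Lambda$ be the maximum of $h|\nabla_xv|$ over the elements
within distance $Ch$ of $K_0$. For such an element $K$ with barycenter $(x_K,t_K)$, let $\pi_K(t)$
be the value of the polynomial $v|_K$ at $(x_K,t)$. By equivalence of norms on polynomials,
$|v-\pi_K|\lesssim\Lambda$ on $K$. On a common facet of $K$ and $K'$ with $|n_x|\ge c_W$, the time
variable fills an interval of length $\gtrsim h$. Hence $|\pi_K-\pi_{K'}|\lesssim\Lambda$ on this
interval, and therefore for $|t-t_K|\lesssim h$. Following chains, we obtain
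$|v-\pi_{K_0}|\lesssim\Lambda$ within distance $(k+1)h$ of $K_0$. For $h'\le h$, the operator
$D_{h'}^{k+1}$ annihilates $\pi_{K_0}$, so that $|D_{h'}^{k+1}v|\lesssim\Lambda$ on $K_0$.
By an inverse inequality, $\|D_{h'}^{k+1}v\|_{K_0}$ is bounded by $Ch\|\nabla_xv\|$ on a
$Ch$-neighborhood of $K_0$. Finally, write $\sigma=nh'$ with $n=\lceil\sigma/h\rceil$.
Then $D_\sigma^{k+1}$ is a sum of $n^{k+1}$ translates of $D_{h'}^{k+1}$, and
$n^{k+1}h\lesssim(\sigma/\delta)^{k+1}\eps$. This proves \eqref{eq:lock}.

We consider targets that jump across a surface with a horizontal tangent plane at some point
$z_0=(x_0,t_0)\in Q_0$. Let $H(t)$ be the indicator function of $\{t<t_0\}$ or of $\{t>t_0\}$.
\begin{itemize}
\item[(P)] We have $|y_d|\le1$, and $y_d(x,t)=H(t)$ whenever $|z-z_0|<R_P$ and
$|t-t_0|>C_P|x-x_0|^2$. The constants $C_P$ and $R_P\in(0,R_0]$ are fixed.
\end{itemize}
The indicator function of any $C^2$ domain contained in $Q_0$ satisfies (P) at its latest point.

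We move $z_0$ to the origin and write $\cB_r$ for the space-time ball of radius $r$ about it.
With constants $L\ge1$ and $\theta\in(0,1/4)$ to be chosen, put
\[
\kappa=\eps^2/\delta,\qquad r=(\theta\delta)^{1/2},\qquad m=(\delta r^d)^{1/2}.
\]
We assume that $\kappa$ is small, depending on $L$ and $\theta$. The symbol $o(1)$ refers to
$\kappa\to0$ with $L$ and $\theta$ fixed. Since $\delta\le\eps\le\kappa$ and
$\eps/r=(\kappa/\theta)^{1/2}$, the quantities $r$, $h/r$, $\eps/r$ and $L\delta/r$ are all $o(1)$.
Until $L$ and $\theta$ are chosen, no constant depends on them.

\paragraph{Local bounds.}
Let $H_\sigma$ be the mollification of $H$ with radius $\sigma$, and let $g_\sigma=\zeta_0H_\sigma$,
where $\zeta_0\in C_c^\infty(\cB_{R_P})$ equals $1$ on $\cB_{R_P/2}$.
The weight $\omega=\exp(-\min\{|z|,R_P/2\}/r)$ is admissible. For $\sigma\in\{\delta,L\delta\}$,
condition (P) gives
\begin{equation}
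\label{eq:gsigma}
\|\omega(y_d-g_\sigma)\|+\sigma\|\omega Bg_\sigma\|+\sigma^{k+1}\|\omega\nabla^{k+1}g_\sigma\|
\lesssim(\sigma r^d)^{1/2}.
\end{equation}
In fact, the contribution of $\cB_{R_P/2}$ to the squares is at most
$C\int e^{-2|x|/r}(\sigma+|x|^2)\,\mathrm{d}x\lesssim\sigma r^d$, and the rest is $O(e^{-R_P/r})$.
We use \eqref{eq:weighted} with $G=(g_\sigma,0)$, for which $\cL G=(\eps^2Bg_\sigma,g_\sigma)$.
Writing $g=g_{L\delta}$ and $W=(y_h-\Pi g,w_h)$, we obtain from the two values of $\sigma$
\begin{equation}
\label{eq:local}
\|y_h-H\|_{\cB_{3r}}\lesssim m,\qquad N_{\cB_{3r}}(W)\lesssim L^{1/2}m .
\end{equation}

\paragraph{Artificial diffusion.}
Let $\sigma=L_0\delta$ and $Z=\{|x|<r/2,\ -\sigma<t<0\}$. On $Z$ we have $|D_\sigma^{k+1}H|=1$.
By \eqref{eq:local},
\[
\|D_\sigma^{k+1}y_h\|_Z\ge(cL_0^{1/2}-C)\,m\ge m
\]
for a fixed large $L_0$. Hence \eqref{eq:lock} gives $\eps\|\nabla_xy_h\|_{\cB_{3r/4}}\ge c_0m$
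with some $c_0>0$. Since $\nabla_xg=0$ on $\cB_r$, \eqref{eq:interp} and \eqref{eq:gsigma} give
$\eps\|\nabla_x\Pi g\|_{\cB_r}\lesssim L^{-k-1/2}m$. For large $L$, we conclude that
\begin{equation}
\label{eq:diss}
\eps\|\nabla_xW\|_{\cB_{3r/4}}\ge c_0m/2 .
\end{equation}

\paragraph{The work done by the control.}
Take $\psi\in C_c^\infty(\cB_{2r})$ with $\psi=1$ on $\cB_r$ and $|\nabla^i\psi|\lesssim r^{-i}$
for $i\le2$. Put $W^\psi=I_h(\psi W)$ and $V=(v,q)=I_h(\psi W^\psi)=I_h(\psi^2W)$.
By \eqref{eq:comm}, \eqref{eq:local}, \eqref{eq:coercive} and \eqref{eq:diss},
\[
A(W,V)\ge A(W^\psi,W^\psi)-C(\eps/r)Lm^2\ge\bigl(c_0^2/8-o(1)\bigr)m^2 .
\]
On the other hand, \eqref{eq:error} reads
\[
A(W,V)=(y_d-g,q-\lambda\partial_tq)-\eps^2(Bg,v+\lambda\partial_tv)+A((g-\Pi g,0),V).
\]
The function $V$ is supported in $\cB_{3r}$, and $N_Q(V)\lesssim L^{1/2}m$.
By \eqref{eq:gsigma} and \eqref{eq:interp}, the last two terms are $O(\kappa m^2)$ and
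$O(L^{-k}m^2)$. For the first term, \eqref{eq:mult} and (P) give
\[
\|q-\lambda\partial_tq-\psi^2w_h\|\lesssim(h/r)L^{1/2}m,\qquad
\|y_d-H_{\theta\delta}\|_{\cB_{2r}}\lesssim\theta^{1/2}m .
\]
With $\Phi=\psi^2(H_{\theta\delta}-H_{L\delta})\in C_c^\infty(Q)$, it follows that
\[
(\Phi,w_h)\ge\bigl(c_0^2/8-CL^{-k}-C(\theta L)^{1/2}-o(1)\bigr)m^2 .
\]
We choose first $L$ large, then $\theta$ small, and then $\kappa$ small, and obtain
$(\Phi,w_h)\gtrsim m^2$.

\paragraph{The true response.}
From now on, constants may depend on $L$ and $\theta$. The support of $\Phi$ lies in $\cB_{2r}$
and in the cylinder
\[
\cC(z_0)=\{|x-x_0|\le\delta^{1/2},\ |t-t_0|\le L\delta\},
\]
whose volume is $\simeq m^2\simeq\delta^{1+d/2}$. Moreover, $\|B^*\Phi\|\lesssim m/\delta$.
Since $(\Phi,w_h)=\eps^2(B^*\Phi,Su_h)$, the norm of $Su_h$ on the support of $\Phi$ is
$\gtrsim m/\kappa$. The norms of $y_d$ and $y_h$ on this set are $O(m)$, by (P) and \eqref{eq:local}.
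Decreasing $\kappa$ once more, we have proved the following.

\begin{theorem}
\label{th:pole}
Let the mesh be quasi-uniform and satisfy {\rm(W)}, let $h^4\le\varrho\le\varrho_0$, and let $y_d$
be supported in $Q_0$ and satisfy {\rm(P)} at $z_0$. There is a constant $C_*\ge1$ such that
$\delta\ge C_*\eps^2$ implies
\begin{gather*}
\min\bigl\{\|Su_h-y_d\|_{\cC(z_0)},\|Su_h-y_h\|_{\cC(z_0)}\bigr\}\gtrsim\eps^{-2}\delta^{3/2+d/4},\\
\|Su_h\|_{L_\infty(Q)}\gtrsim\delta/\eps^2 .
\end{gather*}
The constants depend on $y_d$ and $z_0$ only through $R_P$ and $C_P$.
\end{theorem}

For the ball target of \cite{LS,LSTY} and $\varrho=h^4$, we thus have, on meshes with (W),
\[
\|y_h-y_d\|\lesssim h^{1/2},\qquad\|Su_h-y_d\|\gtrsim h^{(d-2)/4},\qquad
\|Su_h\|_{L_\infty(Q)}\gtrsim h^{-1}.
\]

To obtain two-sided bounds, we also need the size of the optimal cost. If $y_d$ is the indicator
function of a fixed Lipschitz domain $E\subset Q_0$, then
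\begin{equation}
\label{eq:optcost}
\|y-y_d\|\simeq\eps^{1/2}\qquad\mbox{and}\qquad j(u)\simeq\eps .
\end{equation}
The upper bounds are in \eqref{eq:up1}. For the lower bounds, let
$\rho(a)=\|y_d(\cdot+ae_1)-y_d\|^2$, which equals the $L_1$ norm of the same difference.
For small $a>0$, we have $\rho(a)\gtrsim a$, because $O(1/a)$ such shifts move $E$ off itself.
Also $\rho(\eps)\lesssim\eps$. Splitting Plancherel's formula at $|\xi_1|=1/\eps$ gives
\[
a\lesssim\rho(a)\lesssim\int_{|\xi_1|>1/\eps}|\widehat{y_d}|^2+(a/\eps)^2\rho(\eps).
\]
If $a$ is a small multiple of $\eps$, we see that the integral is $\gtrsim\eps$. On its domain
$|b|\ge1$ in \eqref{eq:fourier}, so that $\|y^\infty-y_d\|^2\gtrsim\eps$.
Now \eqref{eq:decay} and \eqref{eq:UUinf} give \eqref{eq:optcost}.

We say that $E$ has a \emph{flat face} if it coincides with $\{t<t_0\}$ or $\{t>t_0\}$ near one of
its boundary points. Then (P) holds uniformly at all points of a $d$-dimensional disc.
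Summing the squares of the bounds of Theorem~\ref{th:pole} over $\gtrsim\delta^{-d/2}$ disjoint
cylinders, we get
\begin{equation}
\label{eq:flat}
\min\bigl\{\|Su_h-y_d\|,\|Su_h-y_h\|\bigr\}\gtrsim\delta^{3/2}/\eps^2
\qquad\mbox{if }\delta\ge C_*\eps^2 .
\end{equation}
In this range, \eqref{eq:optcost}, \eqref{eq:up3} and \eqref{eq:flat} also give
\[
\eps^{1/2}\lesssim\|Su_h-y_d\|+\|Su_h-y\|\lesssim\|Su_h-y_d\|+e^{-c/\eps}.
\]
If $\delta<C_*\eps^2$, then $\delta^{3/2}/\eps^2\lesssim\eps$, and $\|Su_h-y\|\lesssim\eps$ by
\eqref{eq:up3}. In both cases, $\|Su_h-y_d\|\gtrsim\eps^{1/2}+\delta^{3/2}/\eps^2$.
This matches the upper bound from Theorem~\ref{th:upper} with $s=1/2$.

Finally, let $\varrho\to0$. By \eqref{eq:gap}, Theorem~\ref{th:upper} and \eqref{eq:optcost},
\[
0\le j(u_h)/j(u)-1\lesssim\delta/\eps+\delta^3/\eps^5+e^{-c/\eps},
\]
which tends to zero if $\delta^3/\eps^5\to0$. If instead $\delta^3/\eps^5$ stays away from zero
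along a subsequence, then $\delta/\eps^2\to\infty$ along it. Then \eqref{eq:flat} and
\eqref{eq:up2} give $\|Su_h-y\|\gtrsim\delta^{3/2}/\eps^2\gtrsim\eps^{1/2}$, so that
$j(u_h)/j(u)$ stays away from $1$. Inserting \eqref{eq:scales}, we obtain the main result.

\begin{theorem}
\label{th:flat}
Let the mesh be quasi-uniform and satisfy {\rm(W)}, and let $y_d$ be the indicator function of a
Lipschitz domain $E\subset Q_0$ with a flat face. Then, for $k\ge1$ and
$h^4\le\varrho\le\varrho_0$, we have $\|y_h-y_d\|\lesssim\varrho^{1/8}\simeq\|y-y_d\|$, but
\[
\|Su_h-y_d\|\simeq\varrho^{1/8}+\Bigl(\frac{h^{12k}}{\varrho^{4k+1}}\Bigr)^{1/(8k+8)} .
\]
As $\varrho\to0$, we have $j(u_h)/j(u)\to1$ if and only if $h=o(\varrho^{(5k+2)/(12k)})$.
\end{theorem}

In particular, the true tracking error grows like $h^{-1/2}$ for $\varrho=h^4$. As $\varrho\to0$,
it tends to zero if and only if $h^{12k/(4k+1)}=o(\varrho)$. Its smallest value is
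\[
\min_{h^4\le\varrho\le\varrho_0}\|Su_h-y_d\|\simeq h^{3k/(10k+4)},\qquad
\mbox{attained for }\varrho\simeq h^{12k/(5k+2)} .
\]
The order is $3/14$ for linear elements and less than $3/10$ for every degree, compared with
$1/2$ for the discrete state. For $k=1$, the relevant mesh size is $\varrho^{7/12}$ rather than
the layer width $\varrho^{1/4}$. At $\varrho=10^{-6}$, these two powers differ by a factor of $100$.

\subsection{Oscillating Targets}
\label{sec:osc}
We now drop (W), and assume $k\ge2$ and $\varrho=h^4$, so that $\eps=\delta=h$.

\paragraph{A property of simplicial meshes.}
Scale the mesh to $h=1$ around an interior point, taken as the origin, which is far from the
boundary. Let $K_0$ be an element containing it. For an edge $ab$ of $K_0$ or of one of its facet
neighbors, let $\varphi_a,\varphi_b$ be the piecewise linear hat functions, and put
\[
q_{ab}=\varphi_a^{k-1}\varphi_b\in V_h,\qquad\mu_{ab}(t)=\int q_{ab}(x,t)\,\mathrm{d}x .
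\]
All $q_{ab}$ are supported in a ball $\cB_{C_0}$. Let $I_0=(-C_0,C_0)$, and let $\mathcal{P}_n$ be
the set of piecewise polynomials of degree at most $k$ on $I_0$ with at most $n$ pieces and
arbitrary breakpoints. We claim that
\begin{equation}
\label{eq:slice}
\max_{ab}\ \dist_{L_2(I_0)}(\mu_{ab},\mathcal{P}_n)\ge c_n>0
\end{equation}
uniformly over all meshes.

Suppose not. The simplices containing the edges in question are bounded in number and uniformly
nondegenerate. Along a subsequence of counterexamples, they have fixed incidences and convergent
vertices, and the functions $\mu_{ab}$ converge in $L_2$. The set $\mathcal{P}_n$ is closed, as one
sees by passing to convergent breakpoints. In the limit configuration, every $\mu_{ab}$ therefore
lies in $\mathcal{P}_n$.

Either $K_0$ has at least two vertices strictly below its highest time, or it has a horizontal
top facet, and then the neighbor above has this property. Let $a,b$ be two such vertices, and let
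$t^*$ be the highest time reached by a simplex containing $ab$. On each of these simplices,
\[
t^*-t\ge\varphi_a\,(t^*-t_a)+\varphi_b\,(t^*-t_b),
\]
so that $q_{ab}=O((t^*-t)^k)$. Each of them has at most $d$ vertices at time $t^*$, so the
$d$-dimensional volume of its time slices tends to zero as $t\uparrow t^*$. Since $k\ge2$, the
function $q_{ab}$ vanishes on all other simplices. Hence $0<\mu_{ab}(t)=o((t^*-t)^k)$ as
$t\uparrow t^*$. No element of $\mathcal{P}_n$ behaves in this way, and \eqref{eq:slice} follows.

\paragraph{Local excitation.}
We return to the original scale. Choose a cylinder $\Omega_*\times I\subset Q_0$ and
$\psi\in C_c^\infty(\Omega_*)$ with $\psi=1$ on a ball $\Omega_{**}$. For $F\in L_2(I)$, let
$U_h[F]$ be the discrete solution for $y_d=\psi(x)F(t)$. If $K$ has barycenter
$z_K=(x_K,t_K)\in Q_0$, then \eqref{eq:weighted} with $G=0$ and
$\omega=\exp(-\gamma\min\{|z-z_K|,R_0\}/h)$ gives
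\begin{equation}
\label{eq:elem}
N_K(U_h[F])^2\lesssim h^d\int_Ie^{-\gamma|t-t_K|/h}F^2\,\mathrm{d}t+e^{-c/h}\|F\|_I^2 .
\end{equation}
Let $\mathcal{X}\subset H^1_0(I)$ consist of the piecewise linear functions on a uniform grid with
step between $\theta h/2$ and $\theta h$. We claim that there are constants $R$ and $\theta$ with the
following property. For small $h$ and every ball $\cB_{4Rh}(z_0)\subset\Omega_{**}\times I$, some
nonzero $F\in\mathcal{X}$ satisfies
\begin{equation}
\label{eq:excite}
h^2\|\nabla_xU_h[F]\|_{\cB_{3Rh}(z_0)}^2\gtrsim h^d\|F\|_I^2 .
\end{equation}

For the proof, we use the variable $(z-z_0)/h$. The mesh cuts the segment $\{0\}\times I_0$ into
at most $n$ intervals, with a uniform $n$. Let $P$ be the $L_2(I_0)$ projection onto the
discontinuous piecewise polynomials of degree $k$ on these intervals. Take $q_0=q_{ab}$ and
$\mu=\mu_{ab}$ from \eqref{eq:slice}, and set $F_0=(\mu-P\mu)/\|\mu-P\mu\|_{I_0}$, extended by zero.
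Then $(F_0,q_0)\ge c_n$. As $\mu$ is uniformly bounded and Lipschitz, $F_0$ has uniformly bounded
total variation.

Write $U_h[F_0]=(y_h,w_h)$ and $\eta=\|\nabla_xU_h[F_0]\|_{\cB_{3R}}$, and suppose that $\eta\le1$.
For $R$ large and $h$ small depending on $R$, \eqref{eq:elem} gives
$N_{\cB_{3R}}(U_h[F_0])^2\lesssim R^d$. In the scaled variables, every term of the scheme with a
time derivative carries a factor $O(h)$. Thus, for $q\in V_h$ supported in $\cB_{2R}$,
\begin{equation}
\label{eq:scaled}
|(y_h-F_0,q)|\le C_R(\eta+h)\|q\| .
\end{equation}
The function $Y(t)=y_h(0,t)$ is orthogonal to $F_0$. By an inverse inequality and integration
along horizontal segments, $|y_h-Y|\le C_R\eta$ on $\cB_{2R}$.

Let $\phi=\phi_1(|x|/R)\phi_1(|t|/R)$, where $0\le\phi_1\le1$ is Lipschitz, equals $1$ on
$[0,1/2]$, and vanishes on $[1,\infty)$. We take $R\ge2C_0$, so that $(F_0,\phi Y)=0$.
With $q=I_h(\phi y_h)$, we get from \eqref{eq:mult} and \eqref{eq:scaled}
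\begin{align*}
\int\phi\,y_h^2\,\mathrm{d}z&=(y_h-F_0,\phi y_h-q)+(y_h-F_0,q)+(F_0,\phi(y_h-Y))\\
&\le CR^{d-1}+C_R(\eta+h).
\end{align*}
The left-hand side is at least $cR^d\|Y\|_{I_0}^2-C_R\eta^2$. Hence
$\|Y\|_{I_0}^2\le C/R+C_R(\eta+h)$. Now \eqref{eq:scaled} with $q=q_0$ yields
\[
c_n\le(F_0,q_0)\le C\|Y\|_{I_0}+C_R(\eta+h)\le CR^{-1/2}+C_R(\eta+h)^{1/2}.
\]
We fix $R$ so large that $CR^{-1/2}\le c_n/2$. For small $h$, it follows that $\eta$ is bounded
below by a positive constant.

The interpolant $F\in\mathcal{X}$ of $F_0$ satisfies $\|F-F_0\|\lesssim\theta^{1/2}$, because of the
bounded variation. By \eqref{eq:elem}, replacing $F_0$ by $F$ changes $\eta$ by at most
$C_R\theta^{1/2}$. We choose $\theta$ small and scale back to obtain \eqref{eq:excite}.

\paragraph{One profile for the whole mesh.}
Consider the quadratic form $F\mapsto h^2\|\nabla_xU_h[F]\|^2$ on $\mathcal{X}$, equipped with the
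$L_2(I)$ inner product. It dominates the sum of the local forms in \eqref{eq:excite} over
$\gtrsim h^{-d-1}$ disjoint balls. Each of these is nonnegative and has trace $\gtrsim h^d$.
So the global form has trace $\gtrsim1/h$, while $\dim\mathcal{X}\lesssim1/h$.
Hence there is $F\in\mathcal{X}$ with $\|F\|_I=1$ and $h^2\|\nabla_xU_h[F]\|^2\gtrsim1$.

For $y_d=\psi F$, we have $\|y_d\|\lesssim1$, $\|y_d\|_{(s)}\lesssim h^{-s}$ and
$\|B^*y_d\|\lesssim1/h$. Also $\lambda|(y_d,\partial_tw_h)|\lesssim h$ by \eqref{eq:weighted} and
an inverse inequality. Therefore \eqref{eq:coercive} and \eqref{eq:scheme} give
\[
1\lesssim(y_d,w_h-\lambda\partial_tw_h)=h^2(B^*y_d,Su_h)+O(h)\lesssim h\|Su_h\|+h .
\]
Thus $\|Su_h-y_d\|\gtrsim1/h$. Together with Theorem~\ref{th:upper}, this proves the following.

\begin{theorem}
\label{th:all}
Let $k\ge2$, $0<s\le1$ and $\varrho=h^4\le\varrho_0$. On every quasi-uniform simplicial mesh,
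\[
\sup\|y_h-y_d\|\lesssim h^s\qquad\mbox{and}\qquad\sup\|Su_h-y_d\|\simeq h^{s-1},
\]
where the suprema are over all $y_d$ supported in $Q_0$ with $\|y_d\|_{(s)}\le1$.
\end{theorem}

For $s<1$ and any sequence of such meshes with $h\to0$, the uniform boundedness principle then
provides one fixed target with $\|y_d\|_{(s)}<\infty$ whose true states $Su_h$ are unbounded in
$L_2(Q)$.

\section{Recovery of the Control}
\label{sec:repair}
By \eqref{eq:up2}, the pair $(y_h,u_h)$ is accurate, although it is far from satisfying the state
equation. We give two ways of turning it into an accurate pair that satisfies \eqref{eq:state}.
Neither needs (W). Let $\|y_d\|_{(s)}\le1$.

The first way is a proportional feedback around the discrete trajectory,
\begin{equation}
\label{eq:feedback}
u^f=u_h+\varrho^{-1/2}(y_h-y^f),\qquad y^f=Su^f .
\end{equation}
This is a well-posed heat equation for $y^f$ with the operator $1+\varrho^{1/2}B$, which is known
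from Schur complement preconditioning \cite{PSW}. The difference $e=y^f-y$ satisfies
$e+\eps^2Be=(y_h-y)+\eps^2(u_h-u)$. Since $(Be,e)\ge0$, \eqref{eq:gap} gives
\[
j(u^f)-j(u)=\tfrac12\bigl(\|e\|^2+\|\eps^2Be\|^2\bigr)\le\tfrac12\|e+\eps^2Be\|^2
\le\|y_h-y\|^2+\varrho\|u_h-u\|^2 .
\]

The second way requires neither measurements nor another solve. For $\eps^2\le\sigma\le\eps$, put
\begin{equation}
\label{eq:open}
u^\sigma=BM_\sigma(\zeta y_h),\qquad\mbox{so that}\quad Su^\sigma=M_\sigma(\zeta y_h).
\end{equation}
Let $G=(\tilde y,\tilde w)$ be as in \eqref{eq:G}. By \eqref{eq:e} and \eqref{eq:decay}, the
function $e=\zeta y_h-\tilde y$ satisfies $\|e\|\lesssim\beta$. Moreover,
\[
(Su^\sigma,\eps^2u^\sigma)=M_\sigma G+(M_\sigma e,\ \eps^2BM_\sigma e+M_\sigma f_1).
\]
The last pair has norm $O((\eps/\sigma)^2\beta)$. By \eqref{eq:reg}, \eqref{eq:UUinf} and
\eqref{eq:G}, $\|M_\sigma G-U\|\lesssim\sigma^s+\beta$. As $\sigma\ge\eps^2$, all exponentially small
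terms are $O(\sigma^s)$. With \eqref{eq:gap} and \eqref{eq:up2}, we obtain our last result.

\begin{theorem}
\label{th:repair}
Under the assumptions of Theorem~\ref{th:upper}, and for $\eps^2\le\sigma\le\eps$, the controls
\eqref{eq:feedback} and \eqref{eq:open} satisfy
\[
j(u^f)-j(u)\lesssim\delta^{2s}+e^{-c/\eps},\qquad
j(u^\sigma)-j(u)\lesssim\sigma^{2s}+(\eps/\sigma)^4\delta^{2s} .
\]
\end{theorem}

For $\varrho=h^4$ and $\sigma=h$, both controls steer the heat equation to within $O(h^s)$ of the
target. For the indicator function of a Lipschitz domain, choose
$\sigma=\eps\max\{(\delta/\eps)^{1/5},\eps\}$. Then \eqref{eq:optcost} gives
\[
\frac{j(u^f)}{j(u)}-1\lesssim\Bigl(\frac h\eps\Bigr)^{k/(k+1)}+e^{-c/\eps},\qquad
\frac{j(u^\sigma)}{j(u)}-1\lesssim\Bigl(\frac h\eps\Bigr)^{k/(5k+5)}+\eps .
\]
Both ratios are bounded for $h^4\le\varrho\le\varrho_0$, and they tend to $1$ if $\varrho\to0$ and
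$h=o(\varrho^{1/4})$.

\section{Conclusions}
\label{sec:conclusions}
On quasi-uniform simplicial space-time meshes, a discrete state close to the target does not
certify that the computed control works. For indicator functions of interior Lipschitz domains
with a flat face, and for meshes without horizontal walls, we determined the true tracking error
up to constants for all $h^4\le\varrho\le\varrho_0$. No parameter in this range gives the order
$1/2$ of the discrete state. For $k\ge2$ and $\varrho=h^4$, exactly one order is lost in the worst
case even on structured simplicial meshes. Recovering the control by \eqref{eq:feedback} or
\eqref{eq:open}, instead of by the gradient equation alone, removes the loss.

For the ball target, our upper and lower bounds do not match. We have not treated locally refined
meshes such as the adaptive ones in \cite{LS}, variable diffusion coefficients, targets reaching
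$\partial Q$, or $\varrho<h^4$. For linear elements on meshes with horizontal walls, we have proved
upper bounds only.

\end{document}
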